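\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\ES}{\mathrm{ES}}

\title{Distribution-Free Fair Estimation of Capital Risk Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An allocation estimator is fair, in the sense of Bielecki, Cialenco, Pitera and Schmidt, if every constituent of a portfolio, secured with its estimated capital, has zero expected loss under the worst-case scenario measure of the secured portfolio. We study when this can hold exactly, at a fixed sample size, for unbounded losses of unknown law. For every coherent expectile we construct a randomized estimator that is exactly fair for all integrable exchangeable samples, in any dimension. It coincides with the empirical Euler allocation with probability $1-O(1/n)$, and the two aggregated capitals are $O(1/n)$ apart in $L^1$. We then classify the risk measures that admit exact fairness when the aggregated loss is continuous and the market regime is unknown. A finite law-invariant coherent risk measure has a positively homogeneous fair estimator if and only if it lies between an expectile and one of its supporting mixtures of the mean and expected shortfall. A weighted value-at-risk measure has a fair estimator of any kind if and only if it is such a mixture. For all finite combinations of expected shortfalls, the same criterion holds under i.i.d.\ sampling alone.

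\medskip\noindent
\textsc{Keywords:} capital allocation, fair estimator, unbiased estimation of risk, Euler principle, expectile, expected shortfall, weighted value-at-risk, distribution-free inference.
\end{abstract}

\section{Introduction}

A coherent risk measure \cite{ADEH} determines the capital of a portfolio, and the Euler principle \cite{Tasche} divides that capital among the constituents. Both require the law of the losses, which in practice is estimated. The capital is then a random variable, and the secured position carries estimation risk. Bignozzi and Tsanakas \cite{BT} measure this risk by applying the risk measure to the secured position. Pitera and Schmidt \cite{PS} call an estimator \emph{unbiased} if the result is zero for every law in the model.

Bielecki, Cialenco, Pitera and Schmidt \cite{BCPS} refined this requirement to the level of the constituents and called it \emph{fairness}. They found an exactly fair estimator for expected shortfall under normality. Without a parametric model, they proved fairness only in the limit of large samples. This leaves a basic question: can an estimator be exactly fair when nothing is known about the losses except that they have a mean?

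For value-at-risk, a randomized order statistic is exactly unbiased for all continuous laws, as in conformal prediction \cite{VGS}. That argument uses only ranks. A coherent risk measure also depends on the size of the future loss, which may exceed everything in the sample by any amount. Conformal risk control \cite{CRC} handles sizes by assuming a known upper bound, and it guarantees an inequality. The closest work is that of Feldman, Giesecke and Weber \cite{FGW}. For bounded losses, they show that the expectiles are the only weakly continuous coherent risk measures for which this inequality holds for all exchangeable samples. They leave the calibration of unbounded losses open. Generalized Venn calibration \cite{vdLA} gives equalities, but for a member of a prediction set that is identified only after the loss has been observed.

Our main result is that the answer is positive for expectiles (Theorem~\ref{th:main}). We obtain a single capital vector for which the fairness identities hold exactly, for every integrable exchangeable sample. The estimator agrees with the empirical one outside an event of probability $O(1/n)$, so exactness has no first-order asymptotic cost. For continuous aggregated losses and rational expectile levels it needs no external randomization.

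We then determine how far this extends. The article \cite{BCPS} works with weighted value-at-risk measures. If the model allows an unobserved market regime, those that admit a fair estimator are exactly the mixtures $\lambda\E+(1-\lambda)\ES_\alpha$ with $\lambda>0$ (Theorems~\ref{th:mixture} and~\ref{th:wvar}). Thus a mixture of the mean and one expected shortfall has a fair estimator, whereas expected shortfall alone has none, and neither does any mixture of two expected shortfalls with the mean. These two impossibility statements hold already for i.i.d.\ samples. Theorem~\ref{th:class} gives the classification for all finite law-invariant coherent risk measures and positively homogeneous estimators. It also shows that only the expectiles admit such estimators that are consistent. This last implication uses the two-population argument of \cite{Weber,FGW}, which is related to elicitability \cite{Ziegel}, and we do not claim its idea as new.

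The key step is Proposition~\ref{pr:calib}. It gives a rule, based on a fixed number of observations, whose expected expectile error equals any prescribed number under every integrable law. We reduce this to a polynomial divisibility problem and solve it using the symmetry of the difference of two observations. We also use two classical tools: the correspondence between statistics and polynomials \cite{Halmos}, and the realization of a polynomial as a probability by raising its degree, familiar from Bernoulli factories \cite{KO,NP}.

Two limitations should be stated. The number of observations reserved for the correction depends on the expectile level, and we have not optimized it. Also, in the purely i.i.d.\ model we prove necessity only for weighted value-at-risk measures whose spectrum is constant near $0$ and near $1$. The remaining cases of that model are open.

\section{Fair allocation estimators without a parametric model}

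We work with losses, so signs are opposite to those in \cite{BCPS}. The portfolio is an integrable random vector $L=(L_1,\dots,L_d)$ on an atomless probability space. Its aggregated loss is $S=\one^\top L$, where $\one=(1,\dots,1)$. For $x\in\R^d$ we put $|x|=\sum_i|x_i|$ and $\Pi x=x-(\one^\top x)\one/d$.

Let $\rho:L^1\to\R$ be a finite law-invariant coherent risk measure. These are the assumptions of \cite{BCPS} without comonotonicity. Then $\rho$ is continuous on $L^1$, and
\begin{equation}\label{eq:dual}
\rho(Y)=\max_{Z\in\cD_\rho}\E[ZY]=\max_{\varphi\in\Phi_\rho}\int_0^1\varphi(u)Y^*(u)\,du;
\end{equation}
see \cite{Kusuoka,RS,Shapiro}. Here $\cD_\rho$ is the set of bounded probability densities $Z$ with $\E[Z\,\cdot\,]\le\rho$, the star denotes the nonincreasing rearrangement on $(0,1)$, and $\Phi_\rho=\{Z^*:Z\in\cD_\rho\}$. A maximizer $Z$ is called an \emph{extremal density} for $Y$.

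The expected shortfall is $\ES_\alpha(Y)=\alpha^{-1}\int_0^\alpha Y^*(u)\,du$, so that $\ES_1=\E$. A \emph{weighted value-at-risk measure} is
\[
\rho_\nu(Y)=\int_{(0,1]}\ES_\alpha(Y)\,\nu(d\alpha)=\int_0^1\varphi_\nu(u) Y^*(u)\,du,\qquad \varphi_\nu(u)=\int_{(u,1]}\frac{\nu(d\alpha)}{\alpha},
\]
where $\nu$ is a probability measure. Finiteness on $L^1$ means that the spectrum $\varphi_\nu$ is bounded.

We observe $L^1,\dots,L^n$, denote the future loss by $L^0$, and put $S^j=\one^\top L^j$. An \emph{allocation estimator} is a vector $\hat A=\eta(L^1,\dots,L^n,U)$, where $\eta$ is measurable and $U$ is an independent uniform variable. As usual, $U$ may be split into several independent uniform variables. The estimator is \emph{homogeneous} if multiplying the data by $c>0$ multiplies $\hat A$ by $c$. The aggregated capital and the uncovered loss are
\[
\hat R=\one^\top\hat A,\qquad Y=S^0-\hat R.
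\]

\begin{definition}
A \emph{model} is a family of laws of $(L^0,\dots,L^n)$. An estimator that is integrable under each of them is \emph{unbiased} if $\rho(Y)=0$ under each of them. It is \emph{fair} if, under each of them, some extremal density $Z$ for $Y$ satisfies
\begin{equation}\label{eq:fair}
\E\big[Z(L^0_i-\hat A_i)\big]=0,\qquad i=1,\dots,d.
\end{equation}
\end{definition}

Summing \eqref{eq:fair} shows that fair estimators are unbiased. In all our constructions the extremal density is unique when $Y$ is continuous, and \eqref{eq:fair} is then the fairness condition of \cite{BCPS}.

Let $\cP$ be the set of all integrable laws of $L$ for which $S$ is continuous. In the \emph{i.i.d.\ model}, $L^0,\dots,L^n$ are independent with a common law in $\cP$. The \emph{regime model} consists of the finite mixtures of these joint laws: an unobserved regime selects a population from $\cP$, and all $n+1$ vectors are drawn from it. A sequence of estimators is \emph{consistent} if $\E|\hat R^n-\rho(S)|\to0$ under i.i.d.\ sampling from each law in $\cP$.

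\subsection{Expectiles and their supporting mixtures}

For $\kappa\ge1$ define
\[
\ell(y)=\kappa y^+-y^-=w(y)\,y,\qquad w(y)=\kappa\,\ind_{\{y>0\}}+\tfrac{1+\kappa}{2}\,\ind_{\{y=0\}}+\ind_{\{y<0\}}.
\]
The \emph{expectile} $e_\kappa(Y)$ at level $\tau=\kappa/(1+\kappa)$ is the unique root of $x\mapsto\E\ell(Y-x)$ \cite{NeweyPowell}. It is coherent, and $\cD_{e_\kappa}$ consists of the densities with $c\le Z\le\kappa c$ for some $c>0$ \cite{BKMR,Delbaen}. For $\alpha\in(0,1)$ let
\[
\rho_{\kappa,\alpha}=\lambda\E+(1-\lambda)\ES_\alpha,\qquad \lambda=\frac{1}{1+(\kappa-1)\alpha}.
\]
Its spectrum equals $\kappa\lambda$ on $(0,\alpha)$ and $\lambda$ on $(\alpha,1)$, so $\rho_{\kappa,\alpha}\le e_\kappa$. Every mixture of $\E$ and $\ES_\alpha$ with positive weight on $\E$ has this form. Finally, put
\[
\psi(x,a)=w\big(\one^\top(x-a)\big)\,(x-a),\qquad x,a\in\R^d,
\]
and note that $\one^\top\psi(x,a)=\ell(\one^\top(x-a))$.

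\begin{lemma}\label{lm:reduce}
Suppose that $\E\psi(L^0,\hat A)=0$, and let $Z=w(Y)/\E w(Y)$. Then $Z$ satisfies \eqref{eq:fair}, and:
\begin{enumerate}[(a)]
\item $Z$ is extremal for $Y$ under $e_\kappa$. It is the only extremal density if $\bP[Y=0]=0$.
\item If $\bP[Y=0]=0$, $\bP[Y>0]=\alpha$ and $\rho_{\kappa,\alpha}\le\rho\le e_\kappa$, then $Z$ is the only extremal density for $Y$ under $\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Identity \eqref{eq:fair} restates the hypothesis. Summing coordinates gives $\E\ell(Y)=0$, that is, $e_\kappa(Y)=0$. If $c\le Z'\le\kappa c$, then $\E[Z'Y]\le c\,\E\ell(Y)=0$, with equality exactly when $Z'=c\,w(Y)$ on $\{Y\neq0\}$. This proves (a).

In case (b) we have $\alpha\,\ES_\alpha(Y)=\E Y^+$, so $\rho_{\kappa,\alpha}(Y)=\lambda\,\E\ell(Y)=0$ and hence $\rho(Y)=0$. Since $\cD_\rho\subset\cD_{e_\kappa}$, every extremal density under $\rho$ is extremal under $e_\kappa$. One exists by \eqref{eq:dual}, and it equals $Z$ by (a).
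\end{proof}

For $\kappa=1$ the risk measure is the mean, and the sample mean is fair. For $\kappa>1$ the usual estimators cannot be exact.

\begin{example}\label{ex:range}
Suppose that $\hat R$ always lies between $\min_jS^j$ and $\max_jS^j$. This holds for every coherent estimator in the sense of \cite{ACJP}. If the $S^j$ are i.i.d.\ Bernoulli with parameter $p$, then $\E\ell(Y)=\kappa p(1-\E\hat R)-(1-p)\E\hat R$. Unbiasedness for $e_\kappa$ would force
\[
\E\hat R=\frac{\kappa p}{1+(\kappa-1)p}.
\]
The left side is a polynomial in $p$, and for $\kappa>1$ the right side is not.
\end{example}

\section{Fair allocation estimators for expectiles}\label{S:exp}

Fix $\kappa>1$. If $S$ is continuous, the Euler allocation of $e_\kappa$ is
\[
a=\E\big[w(S-e_\kappa(S))L\big]\big/\,\E\big[w(S-e_\kappa(S))\big];
\]
see \cite{EKT}. Let $e^N$ be the root of $x\mapsto\sum_{j=1}^N\ell(S^j-x)$. The empirical allocation is
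\[
\tilde A^N=\frac{\sum_{j=1}^Nw(S^j-e^N)L^j}{\sum_{j=1}^Nw(S^j-e^N)}.
\]
It satisfies $\one^\top\tilde A^N=e^N$ and $|\tilde A^N|\le\frac{\kappa}{N}\sum_{j=1}^N|L^j|$.

\begin{theorem}\label{th:main}
There are constants $m$ and $K$, depending only on $\kappa$, such that for all $d\ge1$, $N\ge2$ and $n=N+m$ there is an estimator $\hat A^n$ with the following properties.
\begin{enumerate}[(i)]
\item It is fair for $e_\kappa$ whenever $(L^0,\dots,L^n)$ is integrable and exchangeable.
\item It is homogeneous and commutes with translations of $\R^d$. Its aggregated capital $\hat R^n$ depends on the data only through $S^1,\dots,S^n$.
\item We have $\bP[\hat A^n\ne\tilde A^N]\le2/N$. For every integrable i.i.d.\ sample,
\[
\E|\hat R^n-e^N|\le\frac{K\,\E|S|}{N},\qquad
\E|\hat A^n-\tilde A^N|\le K\Big(\E|\tilde A^{N+1}-\tilde A^N|+\frac{\E|L|}{N}\Big).
\]
\end{enumerate}
\end{theorem}

By (iii), every limit theorem in distribution for $\tilde A^N$ also holds for $\hat A^n$.

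The idea is to estimate the error of $\tilde A^N$ and to cancel it on a rare event. The difficulty is that the capital used on that event meets an unbounded future loss through the nonlinear function $\ell$. It therefore creates a new error, which depends on the law and involves more observations than the first one. The next subsection removes this difficulty.

\subsection{A rule with a prescribed error}

\begin{proposition}\label{pr:calib}
There are an integer $r$ and two randomized rules
\[
R_t(h)=S^1+V_t(h),\qquad t\in\{0,1\},\quad h\in\R,
\]
where $V_t(h)$ is a measurable function of $(h,S^2,\dots,S^{4r+1},U)$ that is specified by $\kappa$ alone, such that:
\begin{enumerate}[(a)]
\item $V_t(h)$ is invariant under translations of the data, is positively homogeneous jointly in $h$ and the data, and satisfies $|V_t(h)|\le|h|+2\max_j|S^j|$.
\item If $S^0,\dots,S^{4r+1}$ are i.i.d.\ and integrable, then
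\begin{equation}\label{eq:calib}
\E\,\ell\big(S^0-R_t(h)\big)=-\tau h\qquad\text{for all }h\in\R.
\end{equation}
\item If they are also continuous, then $\bP[S^0>R_t(0)]=\alpha_t$, where $\alpha_0<\alpha_1$ depend only on $\kappa$.
\end{enumerate}
\end{proposition}

The second rule and part (c) will be used only in Section~\ref{S:mix}.

\begin{proof}
\emph{Step 1: two polynomials.} Let $D(u)=\kappa-(\kappa-1)u$. It takes values in $[1,\kappa]$ on $[0,1]$, and its root is $u_*=\kappa/(\kappa-1)>1$. For an integer $k\ge1$ define
\[
s(u)=\frac{u^k(1-u)}{u_*^k(1-u_*)},\qquad
\omega(u,v)=\frac{\tau}{\kappa-1}\Big(D(u)\,s(1-v)-D(1-v)\,s(u)\Big).
\]
Then $s(0)=s(1)=0$, $s(u_*)=1$, and
\begin{equation}\label{eq:odd}
\omega(1-v,1-u)=-\omega(u,v),\qquad\omega(0,0)=\omega(1,1)=0.
\end{equation}
Since $(1-\tau)u_*=\tau/(\kappa-1)$ and $D(1-v)=1+(\kappa-1)v$, we have
\[
(1-\tau)u_*+\tau v=\frac{\tau}{\kappa-1}D(1-v)=-\omega(u_*,v)\qquad\text{for all }v.
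\]
Consequently,
\begin{equation}\label{eq:q}
q_0(u,v)=\frac{(1-\tau)u+\tau v+\omega(u,v)}{D(u)}
\end{equation}
is a polynomial. It satisfies $q_0(0,0)=0$ and $q_0(1,1)=1$.

Because $u_*>1$, both $s$ and $s'$ tend to zero uniformly on $[0,1]$ as $k\to\infty$. Hence $q_0$ converges in $C^1([0,1]^2)$ to $((1-\tau)u+\tau v)/D(u)$. The partial derivatives of this limit in $u$ and $v$ are at least $(1-\tau)/\kappa$ and $\tau/\kappa$. We fix $k$ so large that both partial derivatives of $q_0$ are strictly positive on $[0,1]^2$.

Next let $\beta(u)=D(1-u)\,u(1-u)(2u-1)$ and $q_1(u,v)=q_0(u,v)+\theta\beta(u)$. We take $\theta>0$ so small that the partial derivatives of $q_1$ are also strictly positive on $[0,1]^2$. The function $D\beta$ vanishes at $0$ and $1$ and changes sign under $u\mapsto1-u$. Moreover $\int_0^1\beta(u)\,du=(\kappa-1)/60$.

\emph{Step 2: the rules.} For $r$ larger than the degrees of $q_0$ and $q_1$, let $q_{t,r}$ be obtained from $q_t$ by replacing each power $u^i$ with
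\[
\prod_{l=0}^{i-1}\frac{u-l/r}{1-l/r},
\]
and doing the same for the powers of $v$. Let $B_1,B_2$ be independent binomial variables with parameters $(r,u)$ and $(r,v)$. The formula for binomial factorial moments gives
\begin{equation}\label{eq:bin}
\E\,q_{t,r}(B_1/r,B_2/r)=q_t(u,v).
\end{equation}
Also $q_{t,r}(0,0)=0$ and $q_{t,r}(1,1)=1$. The degree of $q_{t,r}$ is at most that of $q_t$, and its coefficients converge to those of $q_t$ as $r\to\infty$. We fix $r$ so large that $q_{0,r}$ and $q_{1,r}$ are increasing in each variable on $[0,1]^2$.

Put $W_j=S^{2j}-S^{2j+1}$ for $j=0,\dots,2r$. Let $\hat G_1$ be the empirical distribution function of $W_1,\dots,W_r$, and $\hat G_2$ that of $W_{r+1},\dots,W_{2r}$. The map $y\mapsto q_{t,r}(\hat G_1(y),\hat G_2(y-h))$ is a distribution function. We define
\begin{equation}\label{eq:V}
V_t(h)=\inf\big\{y:\ q_{t,r}\big(\hat G_1(y),\hat G_2(y-h)\big)\ge U\big\}.
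\end{equation}
This is one of the points $W_1,\dots,W_r,W_{r+1}+h,\dots,W_{2r}+h$, and (a) follows.

\emph{Step 3: the identities.} The $W_j$ are i.i.d., integrable and symmetric. Let $G$ be their distribution function, and abbreviate $u=G(y)$, $v=G(y-h)$. By \eqref{eq:bin}, $\bP[V_t(h)\le y]=q_t(u,v)$. We have $S^0-R_t(h)=W_0-V_t(h)$, and $W_0$ is independent of $V_t(h)$. Using $(x-z)^+=\int\ind_{\{z\le y<x\}}\,dy$ and \eqref{eq:q}, we obtain
\begin{align*}
\E\,\ell\big(W_0-V_t(h)\big)
&=\int_\R\Big(\kappa(1-u)\,q_t(u,v)-u\big(1-q_t(u,v)\big)\Big)\,dy
=\int_\R\big(D(u)\,q_t(u,v)-u\big)\,dy\\
&=\tau\int_\R(v-u)\,dy+\int_\R\omega(u,v)\,dy+t\theta\int_\R D(u)\beta(u)\,dy.
\end{align*}
Each integrand in the last line is a polynomial in $(u,v)$ vanishing at $(0,0)$ and $(1,1)$. It is therefore bounded by a multiple of $\min\{u+v,\,2-u-v\}$, which is integrable in $y$ because $\E|W_0|<\infty$.

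The first integral equals $-h$. By symmetry, $G(-y)=1-G(y)$ for almost every $y$. Thus the substitution $y\mapsto h-y$ turns $(u,v)$ into $(1-v,1-u)$, and the second integral vanishes by \eqref{eq:odd}. The substitution $y\mapsto-y$ turns $u$ into $1-u$, so the third integral vanishes as well. This proves (b).

Finally, if $G$ is continuous and $h=0$, then
\[
\bP[W_0>V_t(0)]=\int_\R q_t(G,G)\,dG=\int_0^1q_t(x,x)\,dx=:\alpha_t,
\]
and $\alpha_1-\alpha_0=\theta(\kappa-1)/60>0$.
\end{proof}

For $h=0$ and without the term $\omega$, formula \eqref{eq:q} becomes $u/D(u)$. This is the distortion associated with the expectile in \cite{Delbaen,Ziegel}. It also describes the maximum of a geometric number of observations \cite{MO}, which a sample of fixed size cannot supply. The term $\omega$ removes the pole at $u_*$ without changing the expected error.

\subsection{Construction of the estimator}

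We need one property of the empirical allocation. For $j\le N+1$, let $e_{-j}$ and $\tilde A_{-j}$ be the empirical expectile and allocation computed from $L^1,\dots,L^{N+1}$ with $L^j$ omitted. The leave-one-out estimate of the error of $\tilde A^N$ is
\[
\Delta=\frac1{N+1}\sum_{j=1}^{N+1}\psi(L^j,\tilde A_{-j}).
\]

\begin{lemma}\label{lm:loo}
We have $w(S^j-e_{-j})=w(S^j-e^{N+1})$ and $|e^{N+1}-e_{-j}|\le\kappa|S^j-e^{N+1}|/N$. For an integrable i.i.d.\ sample,
\[
\E\Delta=\E\psi(L^0,\tilde A^N),\qquad\E|\Delta|\le\kappa\,\E|\tilde A^{N+1}-\tilde A^N|.
\]
\end{lemma}

\begin{proof}
The function $x\mapsto\sum_{i\ne j}\ell(S^i-x)$ decreases with slope at most $-N$. It vanishes at $e_{-j}$ and equals $-\ell(S^j-e^{N+1})$ at $e^{N+1}$. This gives the bound on $|e^{N+1}-e_{-j}|$. It also shows that $e^{N+1}-e_{-j}$ has the sign of $S^j-e^{N+1}$. Their sum $S^j-e_{-j}$ then has this sign too.

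Write $w_j=w(S^j-e^{N+1})$. Since $\sum_jw_j(L^j-\tilde A^{N+1})=0$, we get
\[
\Delta=\frac1{N+1}\sum_jw_j(L^j-\tilde A_{-j})=\frac1{N+1}\sum_jw_j(\tilde A^{N+1}-\tilde A_{-j}).
\]
The bound on $\E|\Delta|$ follows by symmetry. The formula for $\E\Delta$ holds because each pair $(L^j,\tilde A_{-j})$ has the law of $(L^0,\tilde A^N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $m=4r+5$. From the first $N+2$ observations compute
\[
C=(N-2)\Delta+\psi(L^{N+1},L^{N+2}),\qquad h=\one^\top C/\tau.
\]
Apply the rule $R_0(h)$ to the next $4r+1$ aggregated losses $S^{N+3},\dots,S^{n-2}$, and put
\[
A'=L^{N+3}+\frac{V_0(h)}{d}\,\one,\qquad
T=C+\psi(L^{n-1},A'),\qquad
A''=L^n+\frac{2}{1+\kappa}\,\Pi T.
\]
Thus $\one^\top A'=R_0(h)$ and $\one^\top A''=S^n$. Independently of everything else, choose
\[
\hat A^n=\begin{cases}\tilde A^N&\text{with probability }(N-2)/N,\\ A'&\text{with probability }1/N,\\ A''&\text{with probability }1/N.\end{cases}
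\]
The vector $A'$ corrects the aggregated capital, and $A''$ corrects its division among the constituents. Property (ii) follows from the formulas and Proposition~\ref{pr:calib}(a).

\emph{Fairness for i.i.d.\ samples.} The variable $h$ is integrable and independent of $L^0$ and of the block used by $R_0$. Conditioning on $h$ in \eqref{eq:calib} gives
\[
\one^\top\E\psi(L^0,A')=-\tau\,\E h=-\one^\top\E C.
\]
The pair $(L^{n-1},A')$ has the law of $(L^0,A')$. Hence $\one^\top\E T=0$, and so $\Pi\,\E T=\E T$.

Next, $w(y)+w(-y)=1+\kappa$ for all $y$, and $S^0-S^n$ is symmetric. Therefore $\E w(S^0-S^n)=(1+\kappa)/2$. As $T$ is independent of $(L^0,L^n)$,
\[
\E\psi(L^0,A'')=\E\psi(L^0,L^n)-\Pi\,\E T=\E\psi(L^{N+1},L^{N+2})-\E T.
\]
Adding the three contributions and using Lemma~\ref{lm:loo}, we find
\begin{equation}\label{eq:zero}
N\,\E\psi(L^0,\hat A^n)=(N-2)\,\E\Delta+\E\psi(L^0,A')+\E\psi(L^{N+1},L^{N+2})-\E T=0.
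\end{equation}

\emph{Exchangeable samples.} Let $f(x^0,\dots,x^n)$ be the mean of $\psi(x^0,\hat A^n)$ over the randomization, for the data $x^1,\dots,x^n$. It is bounded by a multiple of $\sum_j|x^j|$. Fix $x^0,\dots,x^n$ and apply \eqref{eq:zero} to the law $\sum_jp_j\delta_{x^j}$. The homogeneous polynomial
\[
\sum_{j_0,\dots,j_n}p_{j_0}\cdots p_{j_n}\,f(x^{j_0},\dots,x^{j_n})
\]
vanishes on the simplex, and hence identically. Its coefficient of $p_0\cdots p_n$ is the sum of $f$ over all permutations of $(x^0,\dots,x^n)$. This sum is therefore zero everywhere. It follows that $\E\psi(L^0,\hat A^n)=0$ for every integrable exchangeable sample, and Lemma~\ref{lm:reduce}(a) gives (i).

\emph{The bounds.} Below, $K$ depends only on $\kappa$ and may change between occurrences. By Proposition~\ref{pr:calib}(a) and the definitions,
\[
\E|A'|+\E|A''|\le K\big(\E|C|+\E|L|\big)\le K\big(N\,\E|\Delta|+\E|L|\big).
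\]
Since $N\,\E|\hat A^n-\tilde A^N|\le\E|A'|+\E|A''|+2\kappa\,\E|L|$, Lemma~\ref{lm:loo} gives the bound for $\hat A^n$. The capital $\hat R^n$ is the same estimator applied, with $d=1$, to the $S^j$. Lemma~\ref{lm:loo} with $j=N+1$ gives $\E|e^{N+1}-e^N|\le K\,\E|S|/N$, and the bound for $\hat R^n$ follows.
\end{proof}

Identity \eqref{eq:zero} used only that $\E\Delta=\E\psi(L^0,\tilde A^N)$. Any other estimator $\tilde A$ of linear growth based on $L^1,\dots,L^N$, for example a parametric one, can therefore be made exactly fair in the same way, with $\Delta=\psi(L^{N+1},\tilde A)$.

\subsection{Consistency and removal of the randomization}

\begin{proposition}\label{pr:cons}
Let $\hat A^n$ be the estimator constructed above.
\begin{enumerate}[(a)]
\item For i.i.d.\ samples from any law in $\cP$, $\E|\hat A^n-a|\to0$.
\item Suppose in addition that $\E|L|^2<\infty$, and that $\E[(1+|L|)\ind_{\{S\in I\}}]\le c\,|I|$ for some $c$ and all intervals $I$, where $|I|$ is the length. Then $\E|\hat A^n-\tilde A^N|=O(1/n)$.
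\item Let $\kappa$ be rational. For all large $n$ there is a nonrandomized estimator that has the same joint law with $(L^0,\tilde A^N)$ as $\hat A^n$ throughout the regime model. In particular, it is fair there.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Put $e=e_\kappa(S)$. The law of large numbers and monotonicity give $e^N\to e$ almost surely. For each $\varepsilon>0$, it follows that eventually $w(S^j-e^N)$ can differ from $w(S^j-e)$ only when $|S^j-e|\le\varepsilon$. Since $\E[(1+|L|)\ind_{\{|S-e|\le\varepsilon\}}]\to0$ as $\varepsilon\downarrow0$, we get $\tilde A^N\to a$ almost surely. The averages that dominate $|\tilde A^N|$ are uniformly integrable, so the convergence holds in $L^1$. Now apply Theorem~\ref{th:main}(iii).

(b) Let $w_j=w(S^j-e^{N+1})$ and $w_j'=w(S^j-e^N)$. Then
\[
\Big(\sum_{j\le N+1}w_j\Big)(\tilde A^{N+1}-\tilde A^N)=w_{N+1}(L^{N+1}-\tilde A^N)+\sum_{j\le N}(w_j-w'_j)(L^j-\tilde A^N).
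\]
By symmetry and Theorem~\ref{th:main}(iii), it suffices to show that $\E[\ind_{\{w_1\ne w_1'\}}|L^1-\tilde A^N|]=O(1/N)$. Let $I$ be the closed interval between the empirical expectiles of $S^2,\dots,S^N$ and of $S^2,\dots,S^{N+1}$. By Lemma~\ref{lm:loo}, $w_1\neq w_1'$ implies $S^1\in I$, and $|I|$ has $L^2$ norm $O(1/N)$. Moreover,
\[
|L^1-\tilde A^N|\le(1+\kappa)|L^1|+\frac{\kappa}{N}\sum_{j=2}^N|L^j|.
\]
Conditioning on $L^2,\dots,L^{N+1}$ and applying the Cauchy--Schwarz inequality gives the claim.

(c) The vectors $\tilde A^N$, $A'$ and $A''$ are symmetric functions of $L^1,\dots,L^N$. In each regime, the rank vector of $S^1,\dots,S^N$ is uniformly distributed. It is independent of the unordered set $\{L^1,\dots,L^N\}$ together with all the other $L^j$. Use the rank of $S^1$ to choose among the three vectors. Use the relative order of $S^2,\dots,S^N$, which is independent of that rank, to produce $U$ uniform on $\{i/(N-1)!:1\le i\le(N-1)!\}$.

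In \eqref{eq:V}, $U$ is compared only with the finitely many numbers $b=q_{0,r}(i/r,j/r)$, which are rational. For large $N$ their denominators divide $(N-1)!$. Then $\bP[U\le b]=b$ for each of them, so the conditional law of $V_0(h)$ is unchanged.
\end{proof}

\section{Fair allocation estimators for mixtures of the mean and expected shortfall}\label{S:mix}

For $\rho_{\kappa,\alpha}$, the worst-case scenario depends on a quantile of the uncovered loss. We force this quantile to be zero under every law, while keeping $\E\ell(Y)=0$.

\begin{theorem}\label{th:mixture}
Let $\kappa\ge1$, $\alpha\in(0,1)$ and $d\ge1$. For all sufficiently large $n$ there is a homogeneous estimator that is fair in the regime model for every $\rho$ with $\rho_{\kappa,\alpha}\le\rho\le e_\kappa$.
\end{theorem}

\begin{proof}
For $\kappa=1$ take the sample mean. Let $\kappa>1$, and consider first an i.i.d.\ sample from a law in $\cP$. Let $\alpha_0<\alpha_1$ be as in Proposition~\ref{pr:calib}. Choose $p_3>0$ small, and put
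\[
p_2=(\alpha_1-\alpha_0)p_3,\qquad p_1=1-p_2-p_3,\qquad\alpha'=(\alpha-p_3\alpha_1)/p_1.
\]
For small $p_3$ we have $p_1>0$ and $\alpha'\in(0,1)$. We build three rules in turn. Each uses a new block of observations and new randomization, and $S',S''$ denote two further observations.

The $i$th smallest of $k$ observations is exceeded by $S^0$ with probability $1-i/(k+1)$. For large $k$, a random choice of $i$ thus gives a rule $Q_1$ with $\bP[S^0>Q_1]=\alpha'$.

Let $Q_2=R_0(h)$ with $h=p_1\ell(S'-Q_1)/(p_2\tau)$. By \eqref{eq:calib},
\[
p_1\,\E\ell(S^0-Q_1)+p_2\,\E\ell(S^0-Q_2)=0.
\]
The probability $\pi=\bP[S^0>Q_2]$ depends on the law, and the third rule compensates for it. Let $Q_3=R_0(0)$ if $S''>Q_2$, and $Q_3=R_1(0)$ otherwise. By Proposition~\ref{pr:calib},
\[
\E\ell(S^0-Q_3)=0,\qquad\bP[S^0>Q_3]=\alpha_1-(\alpha_1-\alpha_0)\pi.
\]

Take $\hat R=Q_i$ with probability $p_i$, independently of everything else. Then $Y=S^0-\hat R$ is continuous, and
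\[
\E\ell(Y)=0,\qquad\bP[Y>0]=p_1\alpha'+p_2\pi+p_3\alpha_1-p_3(\alpha_1-\alpha_0)\pi=\alpha.
\]
In particular, $\E w(Y)=1+(\kappa-1)\alpha$ is a known constant. Using further observations, construct an independent copy $(Y',L')$ of $(Y,L^0)$, and set
\[
\hat A=\frac{\hat R}{d}\,\one+\frac{w(Y')\,\Pi L'}{1+(\kappa-1)\alpha}.
\]
This estimator is homogeneous and integrable, and $\one^\top\hat A=\hat R$. By independence,
\[
\E\psi(L^0,\hat A)=\frac{\E\ell(Y)}{d}\,\one+\E[w(Y)\,\Pi L^0]-\E[w(Y')\,\Pi L']=0.
\]
The conditions $\E\psi(L^0,\hat A)=0$, $\bP[Y=0]=0$ and $\bP[Y>0]=\alpha$ are preserved under mixtures. They therefore hold in the regime model, and Lemma~\ref{lm:reduce}(b) concludes the proof.
\end{proof}

\section{Risk measures that admit fair estimators}

We now prove the converse statements. To impose a given law on $S$ in dimension $d$, we take $L=S\one/d$.

\subsection{Law-invariant coherent risk measures}

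\begin{theorem}\label{th:class}
For a finite law-invariant coherent risk measure $\rho$ on $L^1$, the following are equivalent.
\begin{enumerate}[(i)]
\item For some $d$ and $n$, there is a homogeneous estimator that is unbiased in the regime model.
\item For every $d$ and all large $n$, there is a homogeneous estimator that is fair in the regime model.
\item There are $\kappa\ge1$ and $\alpha\in(0,1)$ with $\rho_{\kappa,\alpha}\le\rho\le e_\kappa$.
\end{enumerate}
The estimators in (ii) can be chosen consistent if and only if $\rho=e_\kappa$ for some $\kappa\ge1$.
\end{theorem}

\begin{proof}
Theorem~\ref{th:mixture} shows that (iii) implies (ii), and (ii) clearly implies (i).

Assume (i). Let $Y$ be the uncovered loss under i.i.d.\ sampling from any population $L$ in $\cP$. It is continuous and $\rho(Y)=0$. Since the maximum in \eqref{eq:dual} is attained, $Y$ takes both signs. Put
\[
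\alpha=\bP[Y>0]\in(0,1),\qquad\kappa=\E Y^-/\E Y^+.
\]
Let the regime select $L$ with probability $\varepsilon<1/2$ and $cL$ otherwise, where $c>0$. By homogeneity, the uncovered loss has the law of $(\ind_B+c\,\ind_{B^c})Y$, where $B$ has probability $\varepsilon$ and is independent of $Y$. Letting $c\downarrow0$ gives $\rho(\ind_BY)=0$.

The rearrangement of $\ind_BY$ vanishes on $(\varepsilon,1-\varepsilon)$. Hence, for every $\varphi\in\Phi_\rho$,
\[
0\ge\int_0^1\varphi\,(\ind_BY)^*\,du\ge\varepsilon\big(\varphi(\varepsilon)\,\E Y^+-\varphi(1-\varepsilon)\,\E Y^-\big).
\]
Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives $\varphi(0+)\le\kappa\varphi(1-)$. Thus $\kappa\ge1$ and $\cD_\rho\subset\cD_{e_\kappa}$, that is, $\rho\le e_\kappa$.

Now let $\varphi$ attain the maximum in \eqref{eq:dual} for $Y$. Then
\[
0=\int_0^1\varphi\,Y^*\,du\le\varphi(0+)\,\E Y^+-\varphi(1-)\,\E Y^-\le0.
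\]
We have $Y^*>0$ on $(0,\alpha)$ and $Y^*<0$ on $(\alpha,1)$. Equality therefore forces $\varphi$ to be constant on each of these intervals, with $\varphi(0+)=\kappa\varphi(1-)$. So $\varphi$ is the spectrum of $\rho_{\kappa,\alpha}$, and $\rho_{\kappa,\alpha}\le\rho$. This proves (iii).

The argument also shows that $\kappa=\max_{\varphi\in\Phi_\rho}\varphi(0+)/\varphi(1-)$, which depends only on $\rho$. With this $\kappa$, every homogeneous unbiased estimator satisfies $\E\ell(S^0-\hat R^n)=0$ for every population in $\cP$. If the sequence is consistent, the limit gives $\E\ell(S-\rho(S))=0$. Hence $\rho=e_\kappa$ on continuous variables, and by continuity on all of $L^1$. Conversely, Theorem~\ref{th:main} and Proposition~\ref{pr:cons}(a) provide consistent fair estimators for $\kappa>1$, and the sample mean does so for $\kappa=1$.
\end{proof}

\subsection{Weighted value-at-risk measures}

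For the class considered in \cite{BCPS}, no restriction on the estimator is needed. For a subclass that contains all finitely supported $\nu$, regimes are not needed either.

\begin{theorem}\label{th:wvar}
Let $\rho=\rho_\nu$ be finite on $L^1$.
\begin{enumerate}[(a)]
\item A fair estimator exists in the regime model, for some sample size, if and only if
\begin{equation}\label{eq:nu}
\nu=\lambda\delta_1+(1-\lambda)\delta_\alpha\qquad\text{with }\lambda\in(0,1],\ \alpha\in(0,1).
\end{equation}
The same criterion holds for unbiased estimators.
\item Suppose that $\nu((0,\varepsilon)\cup(1-\varepsilon,1))=0$ for some $\varepsilon>0$. Then (a) also holds for the i.i.d.\ model. Moreover, a consistent sequence of homogeneous unbiased estimators exists in that model only if $\rho$ is the mean.
\end{enumerate}
\end{theorem}

\begin{proof}
Sufficiency of \eqref{eq:nu} is Theorem~\ref{th:mixture}. For necessity, fix an unbiased estimator. With the concave function $g(u)=\int_0^u\varphi_\nu$, we have the Choquet representation
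\begin{equation}\label{eq:choquet}
\rho(Y)=\int_\R\big(g(\bP[Y>y])-\ind_{\{y<0\}}\big)\,dy.
\end{equation}
Write $Y_P$ for the uncovered loss when the $S^j$ are i.i.d.\ with law $P$. Let $P_M$ be the uniform law on $[0,M]$, and put $F_M(y)=\bP[Y_{P_M}>y]$. Since $S^0$ is independent of $\hat R$, the density of $Y_{P_M}$ is at most $1/M$. Hence there are $\pi\in[0,1]$ and a sequence $M\to\infty$ along which
\begin{equation}\label{eq:flat}
F_M(y)\to\pi\qquad\text{for every }y\in\R.
\end{equation}

\emph{Proof of (b).} Put $b=\varphi_\nu(0+)\geq1$ and $\lambda=\varphi_\nu(1-)=\nu(\{1\})$. The functions
\[
H_+(u)=\int_0^u\big(b-\varphi_\nu(x)\big)\,dx,\qquad H_-(u)=\int_{1-u}^1\big(\varphi_\nu(x)-\lambda\big)\,dx
\]
are continuous and nondecreasing, and they vanish on $[0,\varepsilon]$. By \eqref{eq:choquet}, the condition $\rho(Y_P)=0$ reads
\begin{equation}\label{eq:Psi}
\Psi(P):=b\,\E Y_P^+-\lambda\,\E Y_P^-=\int_0^\infty\Big(H_+\big(\bP[Y_P>y]\big)+H_-\big(\bP[Y_P<-y]\big)\Big)\,dy.
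\end{equation}

We claim that $\Psi$ is bounded over all continuous integrable $P$. Choose $y_0>0$ with $\bP[|Y_{P_1}|>y_0]\le\varepsilon/2$, and put $P^{(p)}=(1-p)P_1+pP$. If $p\le p_0:=\varepsilon/(2n+2)$, the laws of $Y_{P^{(p)}}$ and $Y_{P_1}$ differ by at most $(n+1)p\le\varepsilon/2$ on every event. The integrand in \eqref{eq:Psi} for $P^{(p)}$ then vanishes for $y>y_0$, and so
\[
0\le\Psi(P^{(p)})\le y_0\big(H_+(1)+H_-(1)\big),\qquad 0\le p\le p_0.
\]
By its definition, $\Psi(P^{(p)})$ is a polynomial in $p$ of degree at most $n+1$. Its coefficients are finite because the estimator is integrable at $p=1/2$. On such polynomials, the value at $1$ is bounded by a fixed multiple of the supremum norm on $[0,p_0]$. Hence
\begin{equation}\label{eq:bounded}
0\le\Psi(P)\le c_0,
\end{equation}
with $c_0$ independent of $P$. This proves the claim.

Apply \eqref{eq:Psi} and \eqref{eq:bounded} to $P_M$. By \eqref{eq:flat} and Fatou's lemma, the constant $H_+(\pi)+H_-(1-\pi)$ is integrable over $(0,\infty)$, so it is zero. Thus $\varphi_\nu=b$ on $(0,\pi)$ and $\varphi_\nu=\lambda$ on $(\pi,1)$. This is \eqref{eq:nu}, except that $\lambda$ might be zero.

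We exclude $\lambda=0$ by a contamination argument in the spirit of \cite{BS}. Let $P$ be the equal mixture of the uniform laws on $[0,1]$ and $[M,M+1]$. With probability $2^{-n-1}$, the sample comes from the first component and $S^0$ from the second. If $\lambda=0$, then
\[
\Psi(P)\ge b\,2^{-n-1}\,\E(Y_{P_1}+M)^+\to\infty\qquad\text{as }M\to\infty,
\]
which contradicts \eqref{eq:bounded}.

If the estimator is homogeneous, multiplying the population by $c>0$ multiplies $\Psi$ by $c$. Then \eqref{eq:bounded} forces $\Psi\equiv0$, that is, $\E\ell(Y_P)=0$ with $\kappa=b/\lambda$. As in Theorem~\ref{th:class}, consistency now gives $\rho_\nu=e_\kappa$. An expectile with $\kappa>1$ is not comonotonic \cite{Delbaen}, so $\kappa=1$.

\emph{Proof of (a).} The estimator is unbiased for $P_1$, for $P_M$, and for the regime that selects each of them with probability $1/2$. By \eqref{eq:choquet},
\[
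\int_\R\Big(g\Big(\frac{F_1(y)+F_M(y)}{2}\Big)-\frac{g(F_1(y))+g(F_M(y))}{2}\Big)\,dy=0.
\]
The integrand is continuous and nonnegative, so it vanishes for every $y$. Let $M\to\infty$ as in \eqref{eq:flat}, and then let $y\to\pm\infty$. We obtain
\[
g\Big(\frac{u+\pi}{2}\Big)=\frac{g(u)+g(\pi)}{2}\qquad\text{for }u\in\{0,1\}.
\]
By concavity, $g$ is affine on $[0,\pi]$ and on $[\pi,1]$. Thus $\nu$ is supported on $1$ and at most one other point. Part (b) now applies and gives \eqref{eq:nu}.
\end{proof}

\end{document}
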